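\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newcommand{\src}{\mathrm{src}}
\newcommand{\dst}{\mathrm{dst}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\Up}{\mathrm{Up}}

\title{On the Cost of Online Buffer Allocation\\ in Message Passing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message passing program may need few buffers under its best schedule, but a
run-time system does not know that schedule. We determine what this costs in
total buffer space. Our programs are finite, with blocking operations,
equal-sized messages and no wildcard receives, and any two processes may
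communicate. A central online allocator sees only past and pending operations.

Suppose that some schedule buffers at most $c(p,q)$ messages at a time from $p$
to $q$, and at most $T$ in all. We give a deterministic allocator that is told
only $c$. For every $c$ and $T$, its worst-case total is within a constant
factor of that of the best online allocator, even a randomized one. For $n$
processes and a uniform capacity $c$ with $1\le c\le T\le cn(n-1)$, this total
is $\Theta(n\sqrt{cT})$. The same method runs every program that has a schedule
with $k$ receive buffers per process using $O(k\sqrt{n\log n})$ receive buffers
per process, where reservation by channel takes $k(n-1)$. For this second
problem our lower bound is only $\Omega(k\log n)$, for deterministic allocators
and $k\ge3$.
\end{abstract}

\section{Introduction}

A program that relies on buffering can be moved to a new machine only if that
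machine has enough buffers. Brodsky, Pedersen and Wagner~\cite{BPW} asked how
many are enough. They took the communication graph of the program as input, and
let any send take any available buffer. Under each of four buffer placements,
they showed that minimizing the number of buffers is $\mathbf{NP}$-hard. When
buffers are pooled at the receiver, even checking an assignment is
$\mathbf{coNP}$-complete. They traced the latter difficulty to \emph{buffer
stealing}: a message that could have waited takes the buffer of one that cannot.

The designer of a message passing library is in a different position. A library
can prevent stealing by declining to buffer a message. However, it is not given
the communication graph, which may depend on the input data. When every process
is blocked it must pick a send to buffer, and a wrong pick can occupy a buffer
for the rest of the run. The safe course is to reserve space for every channel.
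With $n$ processes and $c$ buffers per channel this takes $cn(n-1)$ buffers,
even if the program never needs more than a small fraction of them at once. We
ask how much of this space is necessary.

For the total number of buffers we give an answer that is tight up to a constant
factor. Suppose that the program has a schedule that respects given channel
capacities $c(p,q)$ and buffers at most $T$ messages at a time. Let $M(c,T)$ be
the largest number of arcs in a multigraph on the processes that respects the
capacities and has at most $T$ arcs in each connected component. We describe a
deterministic allocator that never holds more than $28M(c,T)$ messages, and that
does not need to know $T$. Conversely, every online allocator can be made to
hold $M(c,T)/8$ messages in expectation. The lower bound uses unbuffered
messages between arbitrary pairs of processes. For a uniform capacity $c$ with
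$1\le c\le T\le cn(n-1)$, the answer is $\Theta(n\sqrt{cT})$. This is the
geometric mean of the space needed with full knowledge and the space used by
reservation.

We then turn to receive side pools, where each process must be bounded
separately. If a program has even one schedule with $k$ buffers per receiver,
our allocator completes it with $O(k\sqrt{n\log n})$ buffers per receiver,
without knowing the program or $k$. No deterministic allocator can guarantee
$O(k)$: for $k\ge3$ we prove a lower bound of $\Omega(k\log n)$. We do not close
the gap between these two bounds. Finally, we show that with send side pools
ignorance of the program costs nothing. The short proof also confirms a
conjecture of~\cite{BPW}.

All of these results concern finite programs with blocking operations,
equal-sized messages and no wildcard receives. The allocator is centralized and
may wait until all processes are blocked. We count message buffers only, and not
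the allocator's bookkeeping or the running time of the program.

\section{Related Work}

Our model is that of~\cite{BPW}. Correctness with a stated number of buffers per
process goes back to Bruck et al.~\cite{Bruck}, and Burns and Daoud~\cite{BD}
proposed guaranteed resources for message envelopes. Sur et al.~\cite{Sur}
describe the memory cost of per-connection buffers in MPI libraries and reduce
it by sharing a receive queue. Our assumption that \emph{some} schedule respects
given bounds is known in the theory of message sequence charts as existential
boundedness. Lohrey and Muscholl~\cite{LM} study its complexity, both per
channel and in total, when the charts are given.

The closest online results concern Kahn process networks~\cite{Kahn}.
Parks~\cite{Parks} runs a network with bounded channels and enlarges a smallest
full channel when execution stops. Geilen and Basten~\cite{GB} refine this by
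resolving local cycles of blocked processes. These methods also treat infinite
executions, which we do not. They guarantee bounded memory, channel by channel.
In our setting a bound of $c$ on each channel yields order $cn^2$ buffers in
total, and order $kn$ at a receiver. We know of no earlier worst-case guarantee
that improves on these orders, and of no characterization of the online optimum.

Several of our tools have precedents. Following a chain of blocked processes is
standard, and is used in~\cite{GB}. Huang et al.~\cite{HMSSY} bound feedback arc
sets in Eulerian digraphs by comparing the lengths of arcs with the sizes of
balanced cuts, and we count in the same way. Exponential prices~\cite{AAFPW} and
adversaries with shrinking candidate sets~\cite{ANR} come from online load
balancing. The new ingredient is a way of keeping all cuts balanced in an order
that the allocator never learns, and in which the processes keep moving.

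\section{Definitions}

\subsection{Communication Graphs and Schedules}

There are $n\ge2$ processes, numbered from $1$ to $n$. A \textbf{communication
graph} gives each process a finite sequence of send and receive events. The
events are paired into \textbf{messages}. A message $m$ has its send in process
$\src(m)$ and its receive in a different process $\dst(m)$. The process orders
and the messages together form an acyclic graph. A \textbf{channel} is an
ordered pair of processes. Each receive names its message, for example by source
and tag.

Each process completes its events in order, and its first incomplete event is
\textbf{pending}. A message is pending if its send is. There are three kinds of
step.

\begin{center}
\begin{tabular}{lp{11cm}}
\emph{transfer} & Both events of a message are pending, and both complete.\\
\emph{buffer} & A pending send completes, and its message becomes buffered.\\
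\emph{deliver} & The pending receive of a buffered message completes, and the
message ceases to be buffered.
\end{tabular}
\end{center}

These are the colouring rules of~\cite{BPW}, grouped so that a buffered message
corresponds to an arc carrying a token. A \textbf{schedule} is a sequence of
steps from the initial state. It is \textbf{complete} if it completes every
event.

Let $c$ assign an integer capacity $c(p,q)\ge0$ to each channel. A schedule
\textbf{respects} $c$ if it never has more than $c(p,q)$ buffered messages from
$p$ to $q$. A channel of capacity zero may still be used for transfers. For an
integer $T\ge1$, a graph is \textbf{$(c,T)$-feasible} if it has a complete
schedule that respects $c$ and never has more than $T$ buffered messages. For an
integer $k\ge1$, it is \textbf{$k$-feasible} if it has a complete schedule that
never has more than $k$ buffered messages with the same destination.

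Feasibility is much weaker than the safety studied in~\cite{BPW}, which requires
that \emph{no} schedule within the buffer limits gets stuck. For example, let
$P$ and $Q$ each send to the other and then receive from the other. After that,
let $P$ receive $N$ messages from a third process, and $Q$ receive $N$ messages
from a fourth. This graph is $1$-feasible. It is unsafe with $N$ receive buffers
per process, because the other two processes can fill both pools.

\subsection{Online Allocators}

A \textbf{stall} is a state in which some event is incomplete and no transfer or
delivery is possible. Transfers and deliveries occur in an arbitrary order. At
each stall, an \textbf{online allocator} chooses a pending message to buffer. It
sees the history of the run and the pending events, and nothing else of the
graph. Our lower bounds remain valid if the allocator may also buffer at other
times and choose the order of all steps.

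A message is \textbf{held} if the allocator has buffered it and it has not been
delivered. Our upper bounds allow further messages to be buffered by other
means, at any time. Those messages are not held and are not counted. The
allocator can therefore manage a reserve behind an arbitrary eager protocol.
Logarithms are to base $2$ unless another base is shown.

\section{The Ledger Allocator}

The allocator has two parameters: the capacities $c$, and a nondecreasing
sequence of positive integers $\pi_0,\pi_1,\ldots$ called prices.

A channel $(p,q)$ is \textbf{full} if it has $c(p,q)$ held messages. At a stall,
$p$ \textbf{waits for} $q$ if the pending event of $p$ is a receive from $q$, or
is a send to $q$ on a full channel. An unfinished process that waits for nobody
is \textbf{free}. Its pending event is a send on a channel that is not full. We
will see that the waiting relation is acyclic. The \textbf{agent} of an
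unfinished process $y$ is the free process reached from $y$ by following this
relation, possibly $y$ itself. The agent of a finished process is any free
process.

The allocator keeps a \textbf{ledger} with three parts:
\begin{itemize}
\item an integer \textbf{balance} $f(m)\ge0$ for each message, initially zero;
\item a multiset of \textbf{loans} $(y,h,e)$, initially empty, where process $y$
is the lender, process $h$ is the borrower, and the \textbf{stamp} $e$ is a send
event of $h$;
\item a single \textbf{coin}, initially at process $1$.
\end{itemize}

Suppose that $\ell$ messages to $x$ are held. In the order in which they were
buffered, their \textbf{prices} are $\pi_0,\ldots,\pi_{\ell-1}$. A pending
message to $x$ has price $\pi_\ell$. Every other message to $x$ has price $0$. A
message is \textbf{overpaid} if its balance exceeds its price.
Figure~\ref{fig:alg} gives the procedure that is run at each stall. The ledger
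persists from one stall to the next.

\begin{figure}[ht]
\begin{center}
\fbox{\parbox{0.92\linewidth}{
Repeat the following until some pending message $m$ has $f(m)\ge\price(m)$, and
then buffer that message. Here $y$ is the process that has the coin.
\begin{enumerate}
\item \emph{Refund.} If some message to $y$ is overpaid, let $m$ have the
largest balance among the overpaid messages to $y$. Decrease $f(m)$ by one,
delete any one loan with borrower $\src(m)$, and give the coin to the lender of
that loan.
\item Otherwise, let $h$ be the agent of $y$, let $e$ be the pending send of
$h$, and let $m$ be its message. Create a loan $(y,h,e)$. Then do one of the
following.
\begin{enumerate}
\item \emph{Refinance.} If a loan with borrower $h$ has a stamp other than $e$,
delete one such loan and give the coin to its lender.
\item \emph{Pay.} Otherwise, increase $f(m)$ by one and give the coin to
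$\dst(m)$.
\end{enumerate}
\end{enumerate}}}
\end{center}
\caption{The ledger allocator at a stall.\label{fig:alg}}
\end{figure}

The idea is as follows. Place each process on the time axis of an unknown good
schedule. A sender pays for its message with money borrowed from a process that
is no earlier on this axis. Money can move to a later point only along a message
that the good schedule also buffers, and few such messages pass any one point.
Hence little money can move back past that point, and this limits the number of
messages buffered by mistake. The difficulty is that processes advance and carry
their accounts with them. Refinancing makes a sender renew its old loans before
it pays from a new position. Refunds make a receiver return its excess before it
lends from a new position.

\section{Useful Lemmas}\label{sec:lemmas}

Fix a complete schedule that respects $c$, called the \textbf{reference
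schedule}. It is used only in the analysis. Number its steps from $1$, and let
$t(e)$ be the step that completes event $e$. Let $s(m)\le r(m)$ be the times of
the send and the receive of $m$. Distinct sends have distinct times. A message
\textbf{spans} an integer $\theta$ if $s(m)<\theta\le r(m)$. The messages that
span $\theta$ are exactly those buffered in the reference schedule just before
step $\theta$.

In the actual run, let $\tau(p)$ be the reference time of the pending event of
$p$, or $\infty$ if $p$ has finished. This value never decreases.

Lemmas~\ref{lem:wait} and~\ref{lem:books} show that the allocator is well
defined. Lemma~\ref{lem:pos} places the ledger on the reference time axis, and
Lemma~\ref{lem:cut} shows that every cut of that axis is balanced. The lemmas
also hold if an empty ledger is started in the middle of a run.

\begin{lemma}\label{lem:wait}
If $p$ waits for $q$ at a stall, then $\tau(q)<\tau(p)$. Hence the waiting
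relation is acyclic, and the agent $h$ of any process $y$ has
$\tau(h)\le\tau(y)$.
\end{lemma}
\begin{proof}
Suppose that the pending event of $p$ is the receive of $m$. No delivery is
possible, so the send of $m$ is incomplete. Thus
$\tau(q)\le s(m)\le r(m)=\tau(p)$.

Suppose instead that it is a send on a full channel. The pending message and the
$c(p,q)$ held messages on that channel all have send times at most $\tau(p)$.
They cannot all span $\tau(p)+1$, so one of them, $m$, has $r(m)\le\tau(p)$. Its
receive is incomplete, so $\tau(q)\le r(m)\le\tau(p)$.

In either case, equality would mean that one reference step completes the
pending events of both $p$ and $q$. These would then be the two events of a
message, and a transfer would be possible.
\end{proof}

\begin{lemma}\label{lem:books}
The procedure terminates at every stall and buffers a message on a channel that
is not full. Every held message has a balance at least its price. Moreover,
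between iterations, for all processes $h$ and $y$,
\begin{align}
\#\{\text{loans with borrower }h\}&=\sum_{\src(m)=h}f(m),\label{eq:borrow}\\
\#\{\text{loans with lender }y\}+[y\text{ has the coin}]
&=[y=1]+\sum_{\dst(m)=y}f(m).\label{eq:lend}
\end{align}
\end{lemma}
\begin{proof}
Both identities hold initially, and each of the three moves preserves them.
By~\eqref{eq:borrow}, the loan that a refund deletes exists. A message has a
balance at least its price when it becomes held. Afterwards its price can only
fall, and its balance is decreased only when it exceeds the price.

Prices do not change during the loop. Consider the sum of
$\sum_m|f(m)-\price(m)|$ and the number of loans whose stamp is a completed
event. A new loan has a pending stamp and does not affect this quantity. A
refund decreases the first term. So does a payment, because every pending
message is below its price while the loop continues. A refinancing decreases the
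second term, because any other stamp of $h$ is an earlier event of $h$. Thus the
loop ends.

The chosen message has a positive balance, so it was paid at a moment when its
channel was not full. Its sender has completed no event since then, so the
channel is still not full.
\end{proof}

We give each process two positions on the time axis. The \textbf{sending
position} $\lambda(h)$ is $s(m)$ for the message $m$ from $h$ that was most
recently paid. The \textbf{receiving position} $\mu(y)$ is the value that
$\tau(y)$ had when $y$ most recently made a loan. Both are initially $0$. They
never decrease, and they never exceed the current value of $\tau$ for that
process.

\begin{lemma}\label{lem:pos}
Between iterations the following hold.
\begin{enumerate}
\item[(a)] Every loan $(y,h,e)$ satisfies $\lambda(h)\le t(e)\le\mu(y)$.
\item[(b)] If $f(m)>0$, then $s(m)\le\lambda(\src(m))$ and
$\mu(\dst(m))\le r(m)$.
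\end{enumerate}
\end{lemma}
\begin{proof}
(a) When the loan is made, $\lambda(h)\le\tau(h)=t(e)\le\tau(y)=\mu(y)$ by
Lemma~\ref{lem:wait}. Afterwards $\mu(y)$ can only grow. The value $\lambda(h)$
changes only in a payment. At that moment every loan to $h$ is stamped with the
pending send of $h$, whose time is the new value of $\lambda(h)$.

(b) Let $x=\dst(m)$. Both inequalities hold just after a payment on $m$, the
second because the receive of $m$ is incomplete. The first then persists. The
value $\mu(x)$ changes only when $x$ makes a loan, and at that moment no message
to $x$ is overpaid. If $f(m)>0$ then, $m$ has a positive price, so it is held or
pending. Its receive is therefore incomplete, and the new value
$\mu(x)=\tau(x)$ is at most $r(m)$.
\end{proof}

Let $m$ have a positive balance and let $\theta$ be an integer. We say that $m$
\textbf{descends} across $\theta$ if $\mu(\dst(m))<\theta\le\lambda(\src(m))$,
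and \textbf{ascends} across $\theta$ if
$\lambda(\src(m))<\theta\le\mu(\dst(m))$. Let $\Down(\theta)$ and $\Up(\theta)$
be the total balances of the messages of each kind.

\begin{lemma}[The Cut Lemma]\label{lem:cut}
For every $\theta$, we have $\Down(\theta)\le\Up(\theta)+1$, and every message
that ascends across $\theta$ spans $\theta$.
\end{lemma}
\begin{proof}
Let $H=\{h:\lambda(h)\ge\theta\}$ and $Y=\{y:\mu(y)\ge\theta\}$. By
Lemma~\ref{lem:pos}(a), a loan with its borrower in $H$ has its lender in $Y$.
Summing~\eqref{eq:borrow} over $H$ and~\eqref{eq:lend} over $Y$ gives
\[
\sum_{\src(m)\in H}f(m)\;\le\;1+\sum_{\dst(m)\in Y}f(m).
\]
Subtract the balances of the messages from $H$ to $Y$. What remains is
$\Down(\theta)\le1+\Up(\theta)$. The second statement follows from
Lemma~\ref{lem:pos}(b).
\end{proof}

\section{Online Allocation in Systems with Channel Capacities}

In this section the cost of a run is the largest total number of messages held
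at one time. A \textbf{$(c,T)$-packing} is a directed multigraph on the
processes with at most $c(p,q)$ arcs from $p$ to $q$, in which every weakly
connected component has at most $T$ arcs. Let $M(c,T)$ be the largest number of
arcs in a $(c,T)$-packing. We show that this number is the optimal online cost,
up to a constant factor.

Both bounds use the following fact. In any directed multigraph without loops,
some vertex set $A$ has at least a quarter of the arcs going from $A$ to its
complement. A uniformly random set achieves this in expectation.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Run the ledger allocator with capacities $c$ and all prices $\pi_i=1$ on a
$(c,T)$-feasible graph. At every moment, any set of $E$ held messages, viewed as
arcs from source to destination, contains a $(c,T)$-packing with at least $E/28$
arcs. In particular, at most $28M(c,T)$ messages are held.
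\end{theorem}
\begin{proof}
All balances are $0$ or $1$, and held messages have balance $1$. By the Cut
Lemma, at most $T+1$ messages descend across any $\theta$.

Associate with each held message $m$ the closed interval whose endpoints are
$\lambda(\src(m))$ and $\mu(\dst(m))$. These are finite integers by
Lemma~\ref{lem:pos}(b). We claim that an integer $\theta$ lies in at most $6T$
of the intervals. Suppose that it lies in the interval of $m$. If
$\mu(\dst(m))<\lambda(\src(m))$, then $m$ descends across $\theta$ or
$\theta+1$. There are at most $2(T+1)$ such messages. Otherwise
$s(m)\le\theta\le r(m)$ by Lemma~\ref{lem:pos}(b), so $m$ spans $\theta$ or has
$s(m)=\theta$. There are at most $T+1$ such messages. The total is at most
$3(T+1)\le6T$.

Choose a set $A$ of processes such that at least $E/4$ of the given messages go
from $A$ to its complement, and keep only these. No process is now both a source
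and a destination. Hence two kept messages that share a process have intervals
with a common endpoint.

Sort the kept intervals by left endpoint. Divide the list into consecutive
blocks of $7T$ intervals, the last of which may be shorter. For a block other
than the last, let $z$ be the first left endpoint in the next block. At least
$T$ intervals of the block do not contain $z$, and so lie strictly to its left.
Select $T$ of them. From the last block select $T$ intervals, or all of them if
there are fewer.

At least a seventh of the kept messages are selected. Selected intervals from
different blocks are disjoint, so their messages share no process. Every
component of the selected multigraph therefore has at most $T$ arcs. The
capacities are respected by Lemma~\ref{lem:books}.
\end{proof}

\subsection{The Lower Bound}

We turn a packing into a ring of pieces. Buffering one particular piece releases
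the whole ring. An allocator can test a piece only by buffering all of it.

\begin{theorem}\label{thm:lower}
For all $c$ and $T$ and every online allocator, possibly randomized and given
$c$ and $T$, there is a $(c,T)$-feasible graph on which its expected cost is at
least $M(c,T)/8$.
\end{theorem}
\begin{proof}
Assume $M(c,T)>0$. Take a largest packing, and keep $w\ge M(c,T)/4$ of its arcs,
all going from some set of processes to its complement. Call the components that
still have arcs \textbf{pieces}, and index them by the integers modulo $L$.
Piece $i$ has $w_i\le T$ arcs, from a set $A_i$ of senders to a set $R_i$ of
receivers. All these sets are disjoint. Each arc becomes a \textbf{data
message}. Fix an order on the data messages, and a \textbf{leader}
$a_i\in A_i$ for each piece.

For each index $j$ we define a graph $G_j$. A sender in $A_i$ other than the
leader sends its data messages in order, and then sends a \emph{report} to
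$a_i$. A receiver in $R_i$ receives a \emph{release} from $a_{i+1}$, and then
receives its data messages in order. The leader $a_i$ does the following.
\begin{enumerate}
\item It sends its data messages in order.
\item It receives the reports from the rest of $A_i$.
\item If $i\ne j$, it receives a \emph{go} message from $a_{i+1}$.
\item It sends a release to each member of $R_{i-1}$.
\item If $i-1\ne j$, it sends a go message to $a_{i-1}$.
\end{enumerate}

\begin{property}
Each $G_j$ is $(c,T)$-feasible.
\end{property}
\begin{proof}
Buffer the data messages of piece $j$ and transfer its reports. Then, for
$i=j-1,j-2,\ldots,j-L+1$ in turn, transfer the releases to $R_i$, the data
messages of piece $i$, its reports, and the go message to $a_i$. Finally,
transfer the releases to $R_j$ and deliver the buffered messages. This schedule
is complete, which also shows that $G_j$ is acyclic. It buffers only piece $j$.
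\end{proof}

Call a piece \textbf{exhausted} once the sends of all its data messages are
complete. No leader finishes item 2 before its own piece is exhausted. In $G_j$,
every other leader passes item 3 only after a chain of go messages that starts
at $a_j$. Thus, until piece $j$ is exhausted, no leader reaches item 4 and no
data message is received. At the moment when piece $j$ is exhausted, all data
messages of all exhausted pieces are held.

Fix the random choices of the allocator, and fix a rule for ordering transfers
and deliveries. Let $i\ne j$. The graphs $G_i$ and $G_j$ differ only in the go
messages to $a_i$ and $a_j$. By the preceding paragraph, no event of these
messages is pending in either run while pieces $i$ and $j$ are both unexhausted.
The two runs therefore agree up to and including the step that exhausts one of
the two pieces. Hence either piece $i$ is exhausted before piece $j$ in the run
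on $G_j$, or piece $j$ is exhausted before piece $i$ in the run on $G_i$.

Choose $j$ with probability $w_j/w$. The expected cost is at least
\[
\frac1w\Bigl(\sum_j w_j^2+\sum_{\{i,j\}:\,i\ne j}w_iw_j\Bigr)
\;\ge\;\frac w2\;\ge\;\frac{M(c,T)}8 .
\]
This holds for every value of the random choices, so some fixed $G_j$ has at
least this expected cost.
\end{proof}

\subsection{Uniform Capacities}

\begin{corollary}\label{cor:uniform}
Let every channel have capacity $c$, where $1\le c\le T\le cn(n-1)$. The optimal
worst-case cost of an online allocator on $(c,T)$-feasible graphs, deterministic
or randomized, lies between $n\sqrt{cT}/48$ and $28n\sqrt{cT}$.
\end{corollary}
\begin{proof}
A component of a packing with $u$ processes has at most
$\min(T,cu^2)\le u\sqrt{cT}$ arcs. Hence $M(c,T)\le n\sqrt{cT}$.

Conversely, let $u$ be the least positive integer with $cu(u-1)\ge T$. Then
$u\le n$ and $u\le\sqrt{T/c}+2\le3\sqrt{T/c}$. Place $T$ arcs in each of
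$\lfloor n/u\rfloor$ disjoint groups of $u$ processes. This gives
$M(c,T)\ge nT/(2u)\ge n\sqrt{cT}/6$. Now apply Theorems~\ref{thm:upper}
and~\ref{thm:lower}.
\end{proof}

\section{Online Allocation in Systems with Receive Side Pools}

We now bound the number of held messages at each destination. Unit prices give
no special protection to a heavily loaded receiver, so we let the price of a
buffer grow with the load.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:recv}
There is a deterministic online allocator that, given $k$, completes every
$k$-feasible graph while holding at most $36k\sqrt{n\log n}$ messages for any
one destination.
\end{theorem}

We use the ledger allocator with capacity $k$ on every channel and with
\[
\beta=\bigl\lceil\sqrt{n/\log n}\,\bigr\rceil,\qquad B=(\beta+2)k,\qquad
\pi_i=2^{\lfloor i/B\rfloor}.
\]
As the reference schedule we take one that witnesses $k$-feasibility. It
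respects the capacities, and at most $k$ messages to any one process span any
$\theta$.

Let $F(x)$ be the largest balance of a message to $x$, or $0$ if there is no
such message. We first show that a large balance never occurs alone. This is the
reason that a refund is taken from the largest overpaid balance.

\begin{lemma}\label{lem:spread}
If $i\ge0$ is an integer and $2^i<F(x)$, then there are $B$ messages to $x$, at
most $k$ from any one sender, each with balance at least $2^i$.
\end{lemma}
\begin{proof}
Let $\ell$ be the current number of held messages to $x$. The statement holds at
any moment when $F(x)\le\pi_\ell$. Indeed, $2^i<\pi_\ell$ implies
$\ell\ge(i+1)B$. Then $B$ held messages have price $2^i$, and by
Lemma~\ref{lem:books} they have the required properties.

The statement involves only the balances of messages to $x$, and it holds
initially. We check that each change of such a balance preserves it.

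If a payment increases $F(x)$, then $F(x)\le\pi_\ell$ afterwards. If it does
not, the earlier witnesses still serve.

Now consider a refund, and let $F$ be the value of $F(x)$ before it. If
$F\le\pi_\ell$, then $F(x)\le\pi_\ell$ afterwards too. If $F>\pi_\ell$, then a
message of balance $F$ is overpaid, because no message to $x$ has a price above
$\pi_\ell$. The refund therefore changes a balance from $F$ to $F-1$. We have
$F-1\ge2^i$ whenever $2^i<F$, so again the earlier witnesses still serve.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recv}]
Fix a moment of the run. Let $\theta_1>\theta_2>\cdots>\theta_q$ be the positive
sending positions. Each belongs to exactly one process, so $q\le n$. Put
$D_j=\Down(\theta_j)$ and $\alpha=4/\beta^2$.

\begin{property}\label{prop:long}
If $F(x)\ge2$, then the messages to $x$ contribute at least $kF(x)/\alpha$ to
the sum of the $D_j$ with $\theta_j>\mu(x)$.
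\end{property}
\begin{proof}
Choose $i$ with $2^i<F(x)\le2^{i+1}$, and take the $B$ messages given by
Lemma~\ref{lem:spread}. Each has balance at least $F(x)/2$. Those whose sender
$h$ has $\lambda(h)<\mu(x)$ ascend across $\mu(x)$, so there are at most $k$ of
them. Those with $\lambda(h)=\mu(x)$ come from one sender, so there are at most
$k$ of them as well.

At least $\beta k$ messages remain. If the sending position of such a message is
the $d$th smallest $\theta_j$ above $\mu(x)$, it descends across $d$ of these
values. At most $k$ of the messages have the same $d$. Their contribution is
thus at least
\[
\frac{F(x)}2\cdot k(1+2+\cdots+\beta)\;\ge\;\frac{k\beta^2F(x)}4 .\qedhere
\]
\end{proof}

Let $S_j=D_1+\cdots+D_j$, with $S_0=0$. A message that ascends across $\theta_j$
has a destination $x$ with $\mu(x)\ge\theta_j$, and there are at most $k$ such
messages for each $x$. The processes with $F(x)\le1$ contribute at most $kn$ to
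$\Up(\theta_j)$. For the others we use Property~\ref{prop:long}, noting that a
sending position above $\mu(x)$ has an index smaller than $j$. The Cut Lemma
gives
\[
D_j\;\le\;1+\sum_{x:\,\mu(x)\ge\theta_j}kF(x)\;\le\;1+kn+\alpha S_{j-1}.
\]
Hence $S_j\le(1+\alpha)S_{j-1}+2kn$, and so $S_q\le2kn\,e^{\alpha n}/\alpha$.
Since $\alpha n\le4\log n$, we have $e^{\alpha n}\le n^6$. A second use of
Property~\ref{prop:long} shows that every process $x$ has
\[
F(x)\;\le\;\max(1,\alpha S_q/k)\;\le\;2n^7 .
\]

If $\ell\ge1$ messages to $x$ are held, the newest has balance at least
$2^{\lfloor(\ell-1)/B\rfloor}$. Therefore
$\ell\le B(\log F(x)+1)\le9B\log n$. Finally,
$B\le(\sqrt{n/\log n}+3)k\le4k\sqrt{n/\log n}$.
\end{proof}

\begin{corollary}\label{cor:double}
There is a deterministic online allocator that is not given $k$ and that, for
every $k$, completes every $k$-feasible graph with at most $144k\sqrt{n\log n}$
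buffers per destination.
\end{corollary}
\begin{proof}
Run the allocator of Theorem~\ref{thm:recv} with the guesses
$\kappa=1,2,4,\ldots$ in turn. Abandon a guess if the waiting relation has a
cycle, or if buffering the chosen message would exceed the bound of the theorem
for $\kappa$. The proof of Lemma~\ref{lem:books} needs only that agents exist,
so the procedure is well defined until then. Each guess starts with an empty
ledger and treats the messages of earlier guesses as buffered by other means. A
guess $\kappa\ge k$ is never abandoned, so the guesses that are used sum to less
than $4k$.
\end{proof}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:recvlower}
Let $k\ge3$ and $n\ge3$. For every deterministic online allocator there is a
$k$-feasible graph on which it holds at least
$\lfloor k/3\rfloor\log_{21}(n/3)$ messages for one destination.
\end{theorem}
\begin{proof}
A \textbf{bundle} is a run of $\lfloor k/3\rfloor$ consecutive sends with one
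destination. Each process performs a sequence of bundles, followed by all of its
receives. We build the sequences while running the allocator. At the start, and
whenever a process completes a bundle, we \textbf{announce} its next bundle.
Every pending event is then a send, so every message sent remains held.

The construction proceeds in stages. Stage $j$ has a set $C_j$ of
\textbf{candidates}, and $C_0$ contains all processes. A bundle announced by a
non-candidate goes to any candidate. A bundle announced by a candidate is called
\textbf{internal}. It goes to another candidate that is so far the destination
of fewer than three internal bundles of this stage. The stage ends when $2|C_j|$
internal bundles have been announced. If $|C_j|\ge3$, then
$2|C_j|\le3(|C_j|-1)$, so a destination is always available.

At the end of the stage each candidate has at most one incomplete bundle. Thus
at least $|C_j|$ internal bundles of the stage are complete, and they have at
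least $|C_j|/3$ distinct destinations. The internal bundles of the stage,
complete or not, form a directed multigraph of in-degree at most $3$. Each of
its subgraphs has a vertex of degree at most $6$, so it is $7$-colourable. Let
$C_{j+1}$ be an independent set of at least $|C_j|/21$ of those destinations.

We stop as soon as the stated number of messages is held for some destination.
This happens after finitely many steps, since every step adds a held message. It
also happens no later than the first $J$ with $|C_J|<3$. Indeed, such a $J$
exceeds $\log_{21}(n/3)$, the set $C_J$ is nonempty, and each of its members is
the destination of $J$ complete bundles. The announced bundles are all the sends
of the graph.

It remains to order the receives. List the processes so that those that remained
candidates longer come first. In this order, let each process perform all its
sends and then take delivery of the messages buffered for it. A message to an
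earlier process is transferred, and a message to a later process is buffered.
Order the receives of each process as they occur in this schedule.

Let $C_j$ be the last candidate set that contains a process $x$. All processes
before $x$ belong to $C_j$. By independence, none of them announced a bundle to
$x$ before stage $j$. They announced at most three during stage $j$, and no
bundle to $x$ was announced later. The schedule therefore buffers at most $k$
messages for $x$, and the graph is $k$-feasible. The allocator is deterministic
and has seen no receive, so its run on this graph begins with the run
constructed above.
\end{proof}

\section{Online Allocation in Systems with Other Pools}

\subsection{Send Side Pools}

Suppose that process $p$ has $b_p$ buffers for the messages that it sends. Here
no coordination is needed.

\begin{proposition}\label{prop:send}
If some complete schedule stays within the send side pools, then every
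incomplete schedule that stays within them can be extended within them.
\end{proposition}
\begin{proof}
Take the complete schedule as the reference schedule. It suffices to consider a
stall. Let $p$ minimize $\tau(p)$. The argument for receives in
Lemma~\ref{lem:wait} shows that the pending event of $p$ is the send of some
message $m$. We have $r(m)\ge\tau(\dst(m))\ge\tau(p)$. If $r(m)=\tau(p)$, the
receive of $m$ would be pending and a transfer would be possible. Hence
reference step $\tau(p)$ buffers $m$.

Every currently buffered message $m'$ from $p$ has $s(m')<\tau(p)$ and
$r(m')\ge\tau(\dst(m'))\ge\tau(p)$. Thus all of them are buffered in the
reference schedule when it buffers $m$. There are fewer than $b_p$ of them, and
$m$ can be buffered now.
\end{proof}

Consequently, a send side assignment is safe if and only if one arbitrary
maximal schedule completes. This can be tested in polynomial time, as
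conjectured in~\cite{BPW}, where the analogous statement for channel pools is
proved.

\subsection{Pools Shared by Sends and Receives}

Suppose that each process has one pool, and that a message may be stored at
either of its two ends. We allow a stored message to be moved from either end to
the other. This is more than the mixed scheme of~\cite{BPW} allows, since that
scheme moves messages only towards the receiver.

\begin{corollary}\label{cor:mixed}
Let every channel have capacity $c\ge1$. With movable messages,
$K=\lceil28\sqrt{cT}\,\rceil$ buffers per process suffice to complete every
$(c,T)$-feasible graph online. If $c\le T\le cn(n-1)$, then at least
$\sqrt{cT}/48$ buffers per process are necessary.
\end{corollary}
\begin{proof}
The lower bound follows from Corollary~\ref{cor:uniform}. For the upper bound,
use unit prices. A packing on a set $U$ of processes has at most $|U|\sqrt{cT}$
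arcs. By Theorem~\ref{thm:upper}, at most $K|U|$ held messages have both ends in
$U$.

We make room for a new message $m$ by the usual argument for
degree-constrained orientations~\cite{Hakimi}. Let $U$ be the set of processes
reachable from the ends of $m$ by repeatedly passing from a process to the other
end of a message stored there. If all pools in $U$ were full, then $K|U|+1$ held
messages, counting $m$, would have both ends in $U$. Thus some pool in $U$ has
room. Take a shortest path to it and move each message on the path to its other
end, beginning with the last. This frees a buffer at an end of $m$.
\end{proof}

A graph that can be completed with $k$ buffers per process, placed on either or
both sides, is $(2k,kn)$-feasible. With movable messages it can therefore be
completed online with $O(k\sqrt n)$ buffers per process. We do not claim that
this is optimal for that smaller class of graphs.

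\section{Conclusion}

A run-time system that does not know the program need not pay for every channel.
For any channel capacities and any bound on the total, the space that it needs
is $M(c,T)$ up to a constant factor, and one deterministic allocator attains
this without knowing the total. With growing prices, the same allocator keeps
each receive pool sublinear in the number of processes for fixed $k$. The table
collects the results. The second and third rows assume
$1\le c\le T\le cn(n-1)$. The lower bound in the fourth row is for deterministic
allocators and $k\ge3$.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Some schedule uses at most & Online measure & Buffers needed\\\hline\hline
$c(p,q)$ per channel, $T$ in all & total & $\Theta(M(c,T))$\\\hline
$c$ per channel, $T$ in all & total & $\Theta(n\sqrt{cT})$\\\hline
$c$ per channel, $T$ in all & per process, movable & $\Theta(\sqrt{cT})$\\\hline
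$k$ per receiver & per receiver & $\Omega(k\log n)$, $O(k\sqrt{n\log n})$\\\hline
$k$ per sender & per sender & at most $k$\\\hline
\end{tabular}
\end{center}

The main open problem is the gap in the fourth row. The ring of
Theorem~\ref{thm:lower} does not close it, because its dense pieces need large
receive pools under the good schedule as well. We have also not tried to
optimize the constants, or to bound the communication and delay of a distributed
implementation of the ledger.

\begin{thebibliography}{99}

\bibitem{AAFPW}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and
machine scheduling. \emph{Journal of the ACM} 44, 1997.

\bibitem{ANR}
Y.~Azar, J.~Naor and R.~Rom.
The competitiveness of on-line assignments.
\emph{Journal of Algorithms} 18, 1995.

\bibitem{BPW}
A.~Brodsky, J.~B.~Pedersen and A.~Wagner.
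On the complexity of buffer allocation in message passing systems.
arXiv:cs/0301035, 2003.

\bibitem{Bruck}
J.~Bruck, D.~Dolev, C.-T.~Ho, M.-C.~Ro\c{s}u and R.~Strong.
Efficient message passing interface (MPI) for parallel computing on clusters of
workstations. In \emph{Proc.\ SPAA}, 1995.

\bibitem{BD}
G.~Burns and R.~Daoud.
Robust MPI message delivery with guaranteed resources.
MPI Developers Conference, 1995.

\bibitem{GB}
M.~Geilen and T.~Basten.
Requirements on the execution of Kahn process networks.
In \emph{Proc.\ ESOP}, 2003.

\bibitem{Hakimi}
S.~L.~Hakimi.
On the degrees of the vertices of a directed graph.
\emph{Journal of the Franklin Institute} 279, 1965.

\bibitem{HMSSY}
H.~Huang, J.~Ma, A.~Shapira, B.~Sudakov and R.~Yuster.
Large feedback arc sets, high minimum degree subgraphs, and long cycles in
Eulerian digraphs. \emph{Combinatorics, Probability and Computing} 22, 2013.

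\bibitem{Kahn}
G.~Kahn.
The semantics of a simple language for parallel programming.
In \emph{Proc.\ IFIP Congress}, 1974.

\bibitem{LM}
M.~Lohrey and A.~Muscholl.
Bounded MSC communication.
\emph{Information and Computation} 189, 2004.

\bibitem{Parks}
T.~M.~Parks.
\emph{Bounded Scheduling of Process Networks}.
PhD thesis, University of California, Berkeley, 1995. Report UCB/ERL M95/105.

\bibitem{Sur}
S.~Sur, L.~Chai, H.-W.~Jin and D.~K.~Panda.
Shared receive queue based scalable MPI design for InfiniBand clusters.
In \emph{Proc.\ IPDPS}, 2006.

\end{thebibliography}
\end{document}
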